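\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\AL{\mathcal{L}}
\def\QP{\mathcal{Q}}
\def\one{\mathbf{1}}
\def\ox{\bar x}
\def\oz{\bar z}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\tlm{\tilde\lambda}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\Th{\Theta}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\prox}{prox}

\begin{document}
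\begin{center}
{\bf BETWEEN QUADRATIC GROWTH AND CONVERGENCE: A SHARP PENALTY THRESHOLD FOR AUGMENTED LAGRANGIAN METHODS, AND UNDECIDABILITY BELOW IT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Under the second-order sufficient condition, the augmented Lagrangian of a piecewise linear-quadratic composite problem grows quadratically once the penalty parameter $\rho$ exceeds a certain threshold $\rho^*$. We ask for which $\rho>\rho^*$ the augmented Lagrangian method converges. We prove local linear convergence for all $\rho>2\rho^*$, with no constraint qualification and with an arbitrary polyhedral constraint kept in the subproblems. Below $2\rho^*$ there is no effective criterion: for each rational $\theta\in(1,2)$, convergence of the exact method with $\rho=\theta\rho^*$ is algorithmically undecidable. This holds even for quadratic programs that satisfy the linear independence constraint qualification and the strong second-order sufficient condition and have strongly convex subproblems. We also show that convergence can be lost and regained any number of times as $\rho$ increases from $\rho^*$ to $2\rho^*$.\par}

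\section{Introduction}

The augmented Lagrangian method (ALM) of Hestenes \cite{Hes} and Powell \cite{Pow} owes much of its success to the fact that it can solve nonconvex problems with a fixed penalty parameter. This paper is about how large that parameter has to be. We work with the composite problem
\begin{equation}\label{comp}
\mbox{minimize}\;\;\ph(x)+g(\Phi(x))\quad\mbox{subject to}\;\;x\in\Th,
\end{equation}
studied by Hang and Sarabi in \cite{HS}. Here $\ph:\R^n\to\R$ and $\Phi:\R^n\to\R^m$ are ${\cal C}^2$, the function $g:\R^m\to(-\infty,\infty]$ is convex piecewise linear-quadratic (CPLQ), and $\Th$ is a polyhedral convex set. Its augmented Lagrangian is
\begin{equation}\label{aug}
\AL(x,\lm,\rho):=\min_{u\in\R^m}\Big\{\ph(x)+g(\Phi(x)-u)+\langle\lm,u\rangle+\frac\rho2\|u\|^2\Big\}.
\end{equation}
Given $\lm^k$ and $\rho_k>0$, the ALM finds $x^{k+1}$ by minimizing $\AL(\cdot,\lm^k,\rho_k)$ over $\Th$, at least locally and approximately. It then sets
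\begin{equation}\label{upd}
\lm^{k+1}:=\lm^k+\rho_ku^{k+1},
\end{equation}
where $u^{k+1}$ attains the minimum in \eqref{aug} at $(x^{k+1},\lm^k,\rho_k)$.

Let $(\ox,\olm)$ be a Karush--Kuhn--Tucker (KKT) pair satisfying the second-order sufficient condition (SOSC). Two lower bounds on the penalty parameter appear in \cite{HS}. The first ensures quadratic growth of $\AL(\cdot,\olm,\rho)$ on $\Th$ \cite[Theorem~4.1]{HS}. As we will see, its infimal value is the {\em growth threshold}
\begin{equation}\label{star}
\rho^*:=\inf\big\{\rho>0\;\big|\;\ox\mbox{ is a local minimizer of }\AL(\cdot,\olm,\rho)\mbox{ over }\Th\big\}.
\end{equation}
The second, which also involves several error bound constants, ensures convergence of the ALM when $\Th$ is affine \cite[Theorem~5.7]{HS}. It is natural to ask what happens between the two. {\em For which $\rho>\rho^*$ does the method converge? Does convergence, like quadratic growth, persist when $\rho$ is increased?}

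For smooth equality constraints with linearly independent gradients, the answer is classical; see Bertsekas \cite[Section~2.2]{Ber}. The Jacobian of the multiplier iteration has eigenvalues $e_i/(e_i+\rho)$, where the $e_i$ are the eigenvalues of the Hessian of the value function, and $\rho^*=\max\{0,-\min_ie_i\}$. Thus $\olm$ is attracting for $\rho>2\rho^*$ and unstable for $\rho^*<\rho<2\rho^*$. Inequality constraints reduce to this case under strict complementarity.

Later work removed these regularity assumptions for sufficiently large penalty parameters. Fern\'andez and Solodov \cite{FS} needed only the SOSC for nonlinear programs, Izmailov, Kurennoy and Solodov \cite{IKS} needed only noncriticality for equality constraints, and composite problems were treated in \cite{HS,HS2}. Explicit bounds arise in the proximal point approach. Pennanen \cite{Pen} required the proximal parameter to exceed twice a hypomonotonicity modulus, and similar conditions appear under weak Minty inequalities in \cite{EPLP}. Rockafellar \cite{Roc} assumed strong variational sufficiency and obtained convergence above the corresponding convexity threshold by shortening the step in \eqref{upd}. We know of no earlier study of the range $\rho^*<\rho<2\rho^*$ in the absence of strict complementarity.

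We prove three results.
\begin{enumerate}
\item The SOSC alone gives local linear convergence for every $\rho>2\rho^*$ and every polyhedral $\Th$ (Theorem~\ref{conv}).
\item For every rational $\theta\in(1,2)$, no algorithm decides whether the exact ALM with $\rho=\theta\rho^*$ converges locally, even on quadratic programs that satisfy all the classical regularity assumptions except strict complementarity (Theorem~\ref{undec}).
\item For such programs, the set of penalty parameters that give convergence can have arbitrarily many connected components (Theorem~\ref{nonmon}).
\end{enumerate}
The main result is (b). Together with (a), it shows that $2\rho^*$ is exactly the boundary below which convergence ceases to be decidable.

Section~\ref{s2} collects the results we quote, and Section~\ref{s3} proves (a). In Section~\ref{s4} we construct quadratic programs on which the ALM passes cyclically through four phases. We use them to prove (b) in Section~\ref{s5} and (c) in Section~\ref{s6}.

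\section{Preliminary Definitions and Results}\label{s2}

We follow the notation of \cite{RW}. The norm $\|\cdot\|$ is Euclidean, $\B_\gamma(x)$ is a closed ball, $A^*$ is the transpose of $A$, $\one$ is a vector of ones, and $b_+$ is the componentwise positive part of $b$. The second subderivative of a function $f$ at $\oz$ for $\olm$ is
$$
\dd^2f(\oz,\olm)(v):=\liminf_{t\downarrow0,\;v'\to v}\frac{f(\oz+tv')-f(\oz)-t\langle\olm,v'\rangle}{t^2/2}.
$$
It is lower semicontinuous and positively homogeneous of degree two.

Let $L(x,\lm):=\ph(x)+\langle\lm,\Phi(x)\rangle$. The Lagrange multipliers at $\ox$ form the closed convex set
$$
\Lambda:=\{\lm\in\partial g(\Phi(\ox))\mid-\nabla_xL(\ox,\lm)\in N_\Th(\ox)\}.
$$
For a fixed $\olm\in\Lambda$ we write
\begin{gather*}
\oz:=\Phi(\ox),\qquad\bar f:=\ph(\ox)+g(\oz),\qquad J:=\nabla\Phi(\ox),\qquad H:=\nabla^2_{xx}L(\ox,\olm),\\
\psi:=\dd^2g(\oz,\olm),\qquad K:=T_\Th(\ox)\cap\{\nabla_xL(\ox,\olm)\}^\perp.
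\end{gather*}
Then $\AL(\ox,\olm,\rho)=\bar f$ for all $\rho>0$, and the indicator function of $\Th$ has second subderivative $\dd^2\delta_\Th(\ox,-\nabla_xL(\ox,\olm))=\delta_K$. The SOSC at $(\ox,\olm)$ reads
\begin{equation}\label{sosc}
\langle Hw,w\rangle+\psi(Jw)>0\quad\mbox{for all }w\in K\setminus\{0\}.
\end{equation}
It follows from \eqref{aug} and \eqref{upd} that every step of the ALM satisfies
\begin{equation}\label{step}
\lm^{k+1}\in\partial g\big(\Phi(x^{k+1})-u^{k+1}\big),\qquad\nabla_x\AL(x^{k+1},\lm^k,\rho_k)=\nabla_xL(x^{k+1},\lm^{k+1}).
\end{equation}

Part (a) of the next result comes from Theorem~4.1, Corollary~3.5 and the proof of Proposition~3.3 in \cite{HS}. Part (b) is due to Sarabi \cite{Sar} and is stated in \cite[Theorem~2.2]{HS}.

\begin{Theorem}[consequences of the SOSC]\label{known}
Let $\olm\in\Lambda$ satisfy \eqref{sosc}.
\begin{enumerate}
\item We have $\rho^*<\infty$. For every $\rho>0$, the point $\ox$ is stationary for $\AL(\cdot,\olm,\rho)+\delta_\Th$, and the second subderivative of this function at $\ox$ for $0$ is
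\begin{equation}\label{d2}
w\mapsto\langle Hw,w\rangle+\min_v\big\{\psi(v)+\rho\|Jw-v\|^2\big\}+\delta_K(w).
\end{equation}
\item There is $\kappa_1>0$ such that, for all $(x,\lm)$ near $(\ox,\olm)$,
$$
\|x-\ox\|+\dist(\lm,\Lambda)\le\kappa_1\Big(\dist\big(-\nabla_xL(x,\lm),N_\Th(x)\big)+\|\Phi(x)-\prox_g(\Phi(x)+\lm)\|\Big).
$$
\end{enumerate}
\end{Theorem}

Let $\sat$ denote the projection of $\R^N$ onto $[-1,1]^N$. For an $N\times N$ matrix $W$, put $f_W(z):=\sat(Wz)$. A map is {\em nilpotent} if one of its iterates is identically zero. Our source of undecidability is the following theorem of Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}.

\begin{Theorem}[saturated linear systems]\label{bbkt}
No algorithm decides, given a square rational matrix $W$, whether $f_W$ is nilpotent.
\end{Theorem}

\section{Convergence above Twice the Growth Threshold}\label{s3}

Throughout this section, $\olm\in\Lambda$ satisfies \eqref{sosc}. We begin by checking that \eqref{star} is indeed the threshold for quadratic growth.

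\begin{Proposition}[growth above the threshold]\label{grow}
For every $r>\rho^*$ there are $\ell,\gamma>0$ such that
\begin{align}
\langle Hw,w\rangle+\psi(v)+r\|Jw-v\|^2&\ge\ell(\|w\|^2+\|v\|^2)&&\mbox{for all }w\in K,\ v\in\R^m,\label{coer}\\
\AL(x,\olm,r)&\ge\bar f+\ell\|x-\ox\|^2&&\mbox{for all }x\in\Th\cap\B_\gamma(\ox).\label{qg}
\end{align}
\end{Proposition}
\begin{proof}
Pick $\rho<r$ in the set appearing in \eqref{star}. For this $\rho$, the function \eqref{d2} is nonnegative by \cite[Theorem~13.24]{RW}. Hence the left side of \eqref{coer} is positive when $v\ne Jw$. When $v=Jw$ and $w\ne0$, it is positive by \eqref{sosc}. Lower semicontinuity and homogeneity give \eqref{coer}. So \eqref{d2} with $\rho=r$ is positive for $w\ne0$, and \cite[Theorem~13.24]{RW} yields \eqref{qg} after decreasing $\ell$.
\end{proof}

\begin{Lemma}[subgradients of CPLQ functions]\label{subg}
Let $f$ be CPLQ and $(z_0,\lm_0)\in\gph\partial f$. Then, for all $(z,\lm)\in\gph\partial f$ near $(z_0,\lm_0)$ and all $\mu\in\partial f(z_0)$,
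$$
\langle\lm-\mu,z-z_0\rangle\ge\dd^2f(z_0,\lm_0)(z-z_0).
$$
\end{Lemma}
\begin{proof}
The graph of $\partial f$ is a finite union of polyhedra \cite[Proposition~12.30]{RW}. It therefore contains the segment from $(z_0,\lm_0)$ to each of its sufficiently close points $(z,\lm)$. Put $v:=z-z_0$. Integrating subgradients along this segment gives
$$
f(z_0+tv)=f(z_0)+t\langle\lm_0,v\rangle+\tfrac12t^2\langle\lm-\lm_0,v\rangle,\qquad t\in[0,1].
$$
Letting $t\downarrow0$, we get $\dd^2f(z_0,\lm_0)(v)\le\langle\lm-\lm_0,v\rangle$ and $0\le\langle\lm_0-\mu,v\rangle$. Now add these inequalities.
\end{proof}

The next estimate is a local inequality of weak Minty type. Its point is that any constant above $\rho^*$ will do.

\begin{Lemma}[one-sided estimate for perturbed KKT points]\label{minty}
For every $r>\rho^*$ there are $\gamma_0,\sigma\in(0,1)$ with the following property. Suppose that
$$
\lm\in\partial g(\Phi(x)-u),\qquad\dist\big(-\nabla_xL(x,\lm),N_\Th(x)\big)\le\sigma\|u\|,\qquad\mu\in\Lambda,
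$$
and that $\|x-\ox\|$, $\|\lm-\olm\|$, $\|\mu-\olm\|$ and $\|u\|$ are at most $\gamma_0$. Then $\langle\lm-\mu,u\rangle\le r\|u\|^2$.
\end{Lemma}
\begin{proof}
Put $w:=x-\ox$ and $v:=\Phi(x)-u-\oz$, so that $u=Jw-v+O(\|w\|^2)$. Choose $e\in\nabla_xL(x,\lm)+N_\Th(x)$ with $\|e\|\le\sigma\|u\|$. For small $\gamma_0$, Lemma~\ref{subg} applies to both $g$ and $\delta_\Th$ and gives
$$
\langle\lm-\mu,v\rangle\ge\psi(v),\qquad w\in K,\qquad\langle e-\nabla_xL(x,\lm)+\nabla_xL(\ox,\mu),w\rangle\ge0.
$$
Write $o(1)$ for quantities that tend to zero uniformly as $\gamma_0\downarrow0$. We have
\begin{gather*}
\nabla_xL(x,\lm)-\nabla_xL(\ox,\mu)=Hw+J^*(\lm-\mu)+o(1)\|w\|,\\
\|Jw-v\|^2=\|u\|^2+o(1)\|w\|^2.
\end{gather*}
Together with \eqref{coer}, these relations yield
\begin{align*}
\langle\lm-\mu,u\rangle&=\langle\lm-\mu,Jw-v\rangle+o(1)\|w\|^2\\
&\le-\langle Hw,w\rangle-\psi(v)+\sigma\|u\|\|w\|+o(1)\|w\|^2\\
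&\le r\|u\|^2-\ell(\|w\|^2+\|v\|^2)+\sigma\|u\|\|w\|+o(1)\|w\|^2.
\end{align*}
Since $\|u\|=O(\|w\|+\|v\|)$, the claim follows for small $\sigma$ and $\gamma_0$.
\end{proof}

\begin{Theorem}[linear convergence above $2\rho^*$]\label{conv}
Let $\olm\in\Lambda$ satisfy \eqref{sosc}, and let $\bar\rho>2\rho^*$. There are $\gamma,\ve,\sigma,\kappa>0$ for which the following holds whenever $\lm^0\in\B_\ve(\olm)$ and $\rho_k\ge\bar\rho$ for all $k$. Suppose that each $x^{k+1}\in\Th\cap\B_\gamma(\ox)$ is chosen so that
\begin{equation}\label{acc}
\begin{gathered}
\AL(x^{k+1},\lm^k,\rho_k)\le\AL(\ox,\lm^k,\rho_k),\\
\dist\big(-\nabla_x\AL(x^{k+1},\lm^k,\rho_k),N_\Th(x^{k+1})\big)\le\sigma\|u^{k+1}\|.
\end{gathered}
\end{equation}
Then $(x^k,\lm^k)\to(\ox,\hat\lm)$ for some $\hat\lm\in\Lambda$, and
\begin{equation}\label{rate}
\|\lm^{k+1}-\hat\lm\|\le\frac{\|\lm^k-\hat\lm\|}{\sqrt{1+\rho_k^2/\kappa^2}},\qquad\|x^{k+1}-\ox\|\le\frac{\kappa}{\rho_k}\|\lm^k-\hat\lm\|.
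\end{equation}
Moreover, at each iteration every minimizer of $\AL(\cdot,\lm^k,\rho_k)$ over $\Th\cap\B_\gamma(\ox)$ satisfies \eqref{acc}.
\end{Theorem}
\begin{proof}
Fix $r\in(\rho^*,\bar\rho/2)$, put $c:=1-2r/\bar\rho>0$, and take $\ell,\gamma,\gamma_0,\sigma$ from Proposition~\ref{grow} and Lemma~\ref{minty}. Suppose that $\lm^k\in\B_\ve(\olm)$ and that $x^{k+1}\in\Th\cap\B_\gamma(\ox)$ satisfies the first condition in \eqref{acc}. Write $u:=u^{k+1}$. Since $\AL(\ox,\lm^k,\rho_k)\le\bar f$, formulas \eqref{aug} and \eqref{qg} give
\begin{align*}
\bar f&\ge\AL(x^{k+1},\olm,r)+\langle\lm^k-\olm,u\rangle+\tfrac12(\rho_k-r)\|u\|^2\\
&\ge\bar f+\ell\|x^{k+1}-\ox\|^2-\ve\|u\|+\tfrac14\rho_k\|u\|^2.
\end{align*}
Hence $\rho_k\|u\|\le4\ve$, $\|\lm^{k+1}-\olm\|\le5\ve$ and $\|x^{k+1}-\ox\|^2\le\ve^2/(\ell\bar\rho)$. Choose $\ve$ so small that these bounds place $x^{k+1}$ in the interior of $\B_\gamma(\ox)$ and meet the proximity requirements of Lemma~\ref{minty} and Theorem~\ref{known}(b). In particular, exact minimizers are then stationary over $\Th$ and satisfy \eqref{acc}.

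If \eqref{acc} holds, then \eqref{step} and Lemma~\ref{minty} give, for all $\mu\in\Lambda\cap\B_\ve(\olm)$,
\begin{equation}\label{fejer}
\begin{aligned}
\|\lm^k-\mu\|^2&=\|\lm^{k+1}-\mu\|^2-2\rho_k\langle\lm^{k+1}-\mu,u\rangle+\rho_k^2\|u\|^2\\
&\ge\|\lm^{k+1}-\mu\|^2+c\rho_k^2\|u\|^2.
\end{aligned}
\end{equation}
Taking $\mu=\olm$, we see by induction that $\lm^k\in\B_\ve(\olm)$ for all $k$, and that $u^k\to0$.

The map $z\mapsto z-\prox_g(z+\lm^{k+1})$ is nonexpansive and vanishes at $\Phi(x^{k+1})-u^{k+1}$. Thus Theorem~\ref{known}(b) gives
\begin{equation}\label{eb}
\|x^{k+1}-\ox\|+\dist(\lm^{k+1},\Lambda)\le2\kappa_1\|u^{k+1}\|\to0.
\end{equation}
The projection of $\lm^k$ onto $\Lambda$ lies in $\B_\ve(\olm)$. Using it as $\mu$ in \eqref{fejer} at all later steps, we obtain $\|\lm^j-\lm^k\|\le2\dist(\lm^k,\Lambda)$ for $j\ge k$. So $\lm^k$ converges to some $\hat\lm\in\Lambda\cap\B_\ve(\olm)$, and $\|\lm^k-\hat\lm\|\le2\dist(\lm^k,\Lambda)$. By \eqref{eb},
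$$
\|x^{k+1}-\ox\|+\|\lm^{k+1}-\hat\lm\|\le4\kappa_1\|u^{k+1}\|.
$$
Inserting this into \eqref{fejer} with $\mu=\hat\lm$ proves \eqref{rate} with $\kappa:=4\kappa_1/\sqrt c$.
\end{proof}

The comparison of function values that opens this proof is in the spirit of \cite[Proposition~5.2]{HS} and \cite{HS2}, and the passage from \eqref{fejer} to convergence is the usual Fej\'er argument. Compared with \cite[Theorem~5.7]{HS}, which uses a different stopping rule, Theorem~\ref{conv} identifies the required penalty and does not assume that $\Th$ is affine. The next example shows that its bound is sharp, although particular problems may converge well below it.

\begin{Example}[one multiplier]\label{one}
For $0\le b<a$, consider
$$
\mbox{minimize}\;\;-\frac a2x_1^2+\frac{a-b}2(x_1-x_2)^2\quad\mbox{subject to}\;\;x_1=0,\;\;x\in\Th:=\R\times\R_+.
$$
For $b=a$, omit the variable $x_2$. Here $\rho^*=a$, and for $\rho>a$ the exact ALM is
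$$
\lm^{k+1}=\frac a{\rho-a}(-\lm^k)_+-\frac b{\rho-b}(\lm^k)_+.
$$
Two steps multiply $\lm^k$ by $ab/((\rho-a)(\rho-b))$. So the method converges exactly when $\rho>a+b$, and $a+b$ can be any number in $[\rho^*,2\rho^*]$.
\end{Example}

\section{Quadratic Programs with a Clock}\label{s4}

From now on we consider the class $\QP$ of programs
\begin{equation}\label{qp}
\mbox{minimize}\;\;\tfrac12\langle Qx,x\rangle\quad\mbox{subject to}\;\;Ex=0,\;\;x\in\Th:=\R^m\times\R^{n-m}_+,
\end{equation}
where $Q=Q^*$ and $E$ are rational, the first $m$ columns of the $m\times n$ matrix $E$ are linearly independent, and $Q+E^*E$ is positive definite. This is \eqref{comp} with $\Phi=E$ and $g=\delta_{\{0\}}$: the equations are augmented and the bounds stay in the subproblem. The unique solution is $\ox=0$, with unique multiplier $\olm=0$. The linear independence constraint qualification holds. So does the strong SOSC, since $Q$ is positive definite on $\ker E$. All the bounds are active with zero multipliers.

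For $\rho\ge1$ the subproblem is strongly convex, and its solution is a continuous, positively homogeneous function of $\lm$. We say that {\em the ALM converges at $\rho$} if the exact method with $\rho_k\equiv\rho$ gives $\lm^k\to0$, and hence $x^k\to0$, for all $\lm^0$ near $0$. By homogeneity, the same then holds for all $\lm^0$.

Two things obstruct the simulation of $f_W$ by this method. First, the multiplier map is a gradient map, so its Jacobians are symmetric and every coupling acts in both directions. Second, when $\rho$ is close to $2\rho^*$, a step can hardly increase $\|\lm\|$. We deal with both by letting two multipliers form a clock that switches on four groups of variables in turn. The remaining multipliers are much smaller and carry the data. The idea of using a clock to make symmetric couplings act as directed ones appears in the theory of Hopfield nets; see Orponen \cite{Orp}. Here the clock has to run forever, and we have to control it from every starting point.

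Fix a rational $h\in(0,1/100]$ and put $\omega:=1-\frac{23}9h^2$. The index $j\in\{1,2,3,4\}$ is read modulo four.

\begin{Definition}[networks]\label{net}
Let $0<\zeta\le1/100$. A {\em $\zeta$-network} consists of integers $m\ge3$ and $n_j\ge0$, a rational $\eta>0$, and rational $(m-2)\times(1+n_j)$ matrices $B_j$ such that
$$
\|B_j(r,y)\|\le\zeta r\quad\mbox{for all}\quad(r,y)\in K_j:=\big\{(r,y)\in\R_+\times\R^{n_j}_+\;\big|\;\|y\|_1\le\eta r\big\}.
$$
\end{Definition}

Given a network, let $C$ be the cone of all $\xi=(a_1,a_2,\xi_1,\dots,\xi_4)$ such that
$$
\xi_j=(r_j,y_j)\in K_j,\qquad r_1+r_3\le8ha_1,\qquad r_2+r_4\le ha_2.
$$
Define
\begin{gather*}
G(\xi):=\frac{a_1^2}\omega+a_2^2+\sum_j\|\xi_j\|^2,\\
A\xi:=\Big(a_1-a_2,\;\tfrac12(r_1-r_3)+4(r_2-r_4),\;\sum_jB_j\xi_j\Big)\in\R^m.
\end{gather*}
The {\em program of the network} has the variable $x=(v,\xi)\in\R^m\times C$ and the data
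\begin{equation}\label{prog}
Ex:=-(v+A\xi),\qquad\langle Qx,x\rangle:=\|v\|^2+v_2^2+G(\xi)-\|Ex\|^2,
\end{equation}
where $v_2$ is the second component of $v$. The quantities $y_j$, $\eta r_j-\langle\one,y_j\rangle$, $8ha_1-r_1-r_3$ and $ha_2-r_2-r_4$ are rational linear coordinates in which $C$ is the nonnegative orthant. In these coordinates the program belongs to $\QP$. The change of coordinates does not affect the multiplier iteration.

On $C$ we have $a_1,a_2\ge0$, and so
$$
\|A\xi\|\le|a_1-a_2|+5h(a_1+a_2)\le(1+8h)\sqrt{G(\xi)}.
$$
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{Lbd}
\|Ex\|^2\le L_h\langle(Q+E^*E)x,x\rangle\quad\mbox{on }\R^m\times C,\qquad L_h:=1+(1+8h)^2<3.
\end{equation}
Consequently $\rho^*\le1-1/L_h$, and this bound tends to $1/2$ as $h\downarrow0$.

Write multipliers as $\lm=(t,c,s)\in\R\times\R\times\R^{m-2}$. At $\rho=1$ the subproblem separates in $v$ and $\xi$, and $v=(t,c/2,s)$. The ALM is therefore $\lm^{k+1}=T(\lm^k)$, where
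\begin{equation}\label{T}
T(\lm)=(0,c/2,0)-A\xi\quad\mbox{and $\xi$ minimizes }\;F(\xi):=\tfrac12G(\xi)-\langle\lm,A\xi\rangle\;\mbox{ over }C.
\end{equation}
For $t\ne0$ put $\nu:=|c|/(h|t|)$. Define $U:=\{\lm\mid t\ne0,\ \nu\le10,\ \|s\|\le10h|t|\}$ and the four {\em phases}
\begin{align*}
Z_1&:=\{\lm\in U\mid t>0,\ c>0,\ \nu\ge\tfrac32\},&Z_2&:=\{\lm\in U\mid t<0,\ c>0,\ \tfrac13\le\nu\le4\},\\
Z_3&:=\{\lm\in U\mid t>0,\ c<0,\ \nu\ge\tfrac32\},&Z_4&:=\{\lm\in U\mid t<0,\ c<0,\ \tfrac13\le\nu\le4\}.
\end{align*}

\begin{Lemma}[behavior of the clock]\label{clock}
There is a rational $\zeta\in(0,1/100]$, depending only on $h$, such that every $\zeta$-network has the following properties.
\begin{enumerate}
\item Let a sequence satisfy $\|\lm^{k+1}-T(\lm^k)\|\le\zeta\|\lm^k\|$ for all $k$. If $\lm^k\in Z_j$, then $\lm^{k+1}\in Z_{j+1}$ and $0.9\le|t^{k+1}/t^k|\le1.1$. If no term lies in $Z_1\cup\dots\cup Z_4$, then $\lm^k\to0$.
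\item Let $\lm\in Z_j$, and let $\xi$ be as in \eqref{T}. Then $\xi_i=0$ for $i\ne j$, and $\frac12h|t|\le r_j\le6h|t|$. Write $B_j^*s=(e,b)\in\R\times\R^{n_j}$. If $\|b_+\|_1<\eta r_j$, then $y_j=b_+$ and
\begin{equation}\label{exact}
\begin{aligned}
&a_1=\omega t,&&a_2=0,&&r_j=\tfrac12|c|+e&&\mbox{for odd }j,\\
&a_1=0,&&a_2=\frac{|t|+4h|c|+he}{1+h^2},&&r_j=ha_2&&\mbox{for even }j.
\end{aligned}
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
{\bf Step 1: the clock without data.} Let $T_0$ and $F_0$ be obtained from \eqref{T} by deleting the variables $y_j$ and setting all $B_j=0$. The map $T_0(t,c,s)=(t^+,c^+,0)$ is Lipschitz, positively homogeneous and independent of $s$. Only those $r_j$ whose coefficient in the second component of $A\xi$ has the sign of $c$ can be nonzero. Their values are $\min\{|c|/2,8ha_1\}$ for odd $j$ and $\min\{4|c|,ha_2\}$ for even $j$. Minimizing next in $a_1,a_2\ge0$ gives
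\begin{equation}\label{bare}
a_1=\omega\big(t+8h(\tfrac12|c|-8ha_1)_+\big)_+,\qquad a_2=\big(-t+h(4|c|-ha_2)_+\big)_+.
\end{equation}
In particular,
\begin{equation}\label{cplus}
a_1+a_2\le|t|+8h|c|,\qquad|c^+|\le\max\{\tfrac12|c|,\,4h(a_1+a_2)\}.
\end{equation}
We deduce three facts.

(i) If $\lm\notin U$ and $\mu:=\max\{|c|,\|s\|\}$, then $|t|\le\mu/(10h)$. Hence $|c^+|\le\mu/2$ by \eqref{cplus}.

(ii) If $\lm\in U$ and $t>0$, then \eqref{bare} gives $a_1=\omega t$ and $a_2=0$. Hence $(t^+,c^+)=(-\omega t,c/4)$ and $\nu^+=\nu/(4\omega)<3$. If $\nu\ge3/2$, then also $\nu^+\ge3/8$.

(iii) If $\lm\in U$ and $t<0$, then $a_1=0$ and
$$
t^+=a_2=|t|\max\Big\{1,\frac{1+4h^2\nu}{1+h^2}\Big\}.
$$
Hence $\nu^+\le5$ by \eqref{cplus}. If $1/3\le\nu\le4$, the nonzero $r_j$ equals $ha_2$, so $c$ changes sign and $\nu^+=4-\nu|t|/(2t^+)\in[2,4]$. If $\nu\le1/3$, then by (ii) two steps multiply $|t|$ by at most $\omega(1+h^2/3)\le1-2h^2$.

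{\bf Step 2: comparison with $T_0$.} Let $\|\lm\|=1$. Let $\pi$ collect the components $a_1,a_2,r_1,\dots,r_4$ of $\xi$, and let $\pi_0$ be the minimizer of $F_0$. Then $\pi$ is feasible for $F_0$, while $\pi_0$ completed by $y_j=0$ lies in $C$. By Definition~\ref{net},
$$
F_0(\pi)-2\zeta\|\pi\|\le F(\xi)\le F_0(\pi_0)+2\zeta\|\pi_0\|.
$$
Strong convexity of $F_0$ gives $\frac12\|\pi-\pi_0\|^2\le2\zeta(\|\pi\|+\|\pi_0\|)$, and $\pi_0$ is bounded by \eqref{cplus}. Thus, for all $\lm$,
\begin{equation}\label{cmp}
\|\pi-\pi_0\|+\|T(\lm)-T_0(\lm)\|\le C_0\sqrt\zeta\,\|\lm\|,
\end{equation}
where the constant $C_0$ does not depend on the network or on its dimensions.

{\bf Step 3: proof of (a).} By \eqref{cmp}, the sequence follows $T_0$ with relative error at most $\zeta+C_0\sqrt\zeta$. Facts (i)--(iii) are homogeneous, involve only $t$, $c$ and $\|s\|$, and leave margins that depend only on $h$. So the following statements hold if $\zeta$ is small in terms of $h$. Outside $U$, a step multiplies $\mu$ by at most $3/4$. A step from $U$ stays in $U$, reverses the sign of $t$, and changes $|t|$ by a factor in $[0.9,1.1]$. A step from $U\cap\{t>0\}$ ends with $\nu\le4$. A step from $Z_j$ ends in $Z_{j+1}$. Two steps from $U\cap\{t<0,\ \nu\le1/3\}$ multiply $|t|$ by at most $1-h^2$.

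Suppose that the sequence avoids all four phases. If it never enters $U$, then $\mu\to0$ along it, and so $\lm^k\to0$. If it enters $U$, then eventually $\nu<1/3$ whenever $t<0$. Hence $t^k\to0$, and again $\lm^k\to0$.

{\bf Step 4: proof of (b).} The problem in \eqref{T} separates into the blocks $(a_1,\xi_1,\xi_3)$ and $(a_2,\xi_2,\xi_4)$. The block that does not contain $\xi_j$ contributes at most $a_i(-|t|+4h|c|+8h\zeta\|s\|)\le0$ to $\langle\lm,A\xi\rangle$, where $a_i$ is its first variable. Likewise, $\xi_{j+2}$ contributes at most $r_{j+2}(-|c|/2+\zeta\|s\|)\le0$. Setting these variables to zero preserves feasibility, so they vanish at the minimizer. The bounds on $r_j$ follow from \eqref{cmp} for small $\zeta$, because the corresponding component of $\pi_0$ lies between $\frac34h|t|$ and $5h|t|$.

The vector $y_j$ is the projection of $b$ onto $\{y\ge0\mid\|y\|_1\le\eta r_j\}$. If $\|b_+\|_1<\eta r_j$, then $y_j=b_+$, and the constraint linking $y_j$ to $r_j$ is inactive and can be dropped. The two remaining variables $(a,r)$ minimize
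\begin{align*}
&\tfrac1{2\omega}a^2-|t|a+\tfrac12r^2-(\tfrac12|c|+e)r\quad\mbox{over }0\le r\le8ha&&\mbox{for odd }j,\\
&\tfrac12a^2-|t|a+\tfrac12r^2-(4|c|+e)r\quad\mbox{over }0\le r\le ha&&\mbox{for even }j.
\end{align*}
Since $(1,0)\in K_j$, we have $|e|\le\zeta\|s\|\le h|t|/10$. Thus $0<|c|/2+e<8h\omega|t|$ in the first case and $4|c|+e>h|t|$ in the second. This gives \eqref{exact}.
\end{proof}

We record two consequences for a sequence that has entered the phases. First, since $12/0.9^4<20$,
\begin{equation}\label{twenty}
\mbox{the nonzero $r_j$ of a step is less than $20$ times that of each of the next four steps.}
\end{equation}
Second, write $(p,q):=(|t|,|c|)$ in even phases. Suppose that \eqref{exact} applies in an even phase with some $e$, and in the following odd phase with $e=0$. Then these two applications of $T$ give
\begin{equation}\label{two}
p^+=\omega a,\qquad q^+=ha-\frac q8,\qquad\mbox{where}\quad a=\frac{p+4hq+he}{1+h^2}.
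\end{equation}
Our choice of $\omega$ means that $\omega+\frac{32}9h^2=1+h^2$. Therefore
\begin{equation}\label{V}
V:=p+\tfrac{32}9hq\qquad\mbox{satisfies}\qquad V^+=V+he.
\end{equation}
For $e=0$, the linear map \eqref{two} fixes $(\omega,8h/9)$, and its other eigenvalue is $-\omega/(8(1+h^2))$. So the clock keeps its amplitude $V$ unless the data act on it through $e$.

\section{Undecidability of Convergence}\label{s5}

We now let the data iterate $f_W$, and we let them damp the clock whenever the simulated state is close to zero.

\begin{Theorem}[undecidability below $2\rho^*$]\label{undec}
Fix a rational $\theta\in(1,2)$. No algorithm decides, given a program in $\QP$ with $\rho^*=1/\theta$, whether the ALM converges at $\rho=\theta\rho^*=1$.
\end{Theorem}
\begin{proof}
Fix $h$ so small that $1-1/L_h\le1/\theta$, and take $\zeta$ from Lemma~\ref{clock}. These two rational numbers depend only on $\theta$ and are constants of the reduction.

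If $f_W$ is nilpotent, then so is $W$, since $f_W=W$ near the origin. Nilpotency of a rational matrix is decidable. Hence Theorem~\ref{bbkt} remains true for nilpotent matrices $W$. From such an $N\times N$ matrix we will compute a $\zeta$-network for which
\begin{equation}\label{goal}
\mbox{all orbits of $T$ tend to zero}\quad\Longleftrightarrow\quad f_W\mbox{ is nilpotent}.
\end{equation}
This suffices. Indeed, the program of the network has $\rho^*\le1/\theta$ by \eqref{Lbd}. Append to it, in separate variables, the program of Example~\ref{one} with $a=1/\theta$ and $b=0$. The result lies in $\QP$ and has $\rho^*=1/\theta$, and the extra multiplier vanishes after two steps.

{\bf Step 1: the network.} Compute an integer $\Gamma\ge1$ that bounds the absolute values of all entries of all powers of $W$. Put
$$
\beta:=\frac\zeta4,\qquad\gamma:=\frac1{120N\Gamma},\qquad\eta:=\frac{\beta^2\gamma}{2N+3},\qquad\ve:=\frac\eta{20(N+1)},
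$$
and $(n_1,n_2,n_3,n_4):=(2N,2N+2,2N+1,2N)$. Define linear maps $M_j:\R^{1+n_{j-1}}\to\R^{1+n_j}$ as follows, where $y,y'\in\R^N$ and $r,\tau,d\in\R$:
\begin{align*}
M_1(r,y,y')&:=(0,\,y,\,y'),\\
M_2(r,y,y')&:=\gamma\big(0,\;W(y-y')+\ve r\one,\;W(y-y')-\ve r\one,\;\ve r,\;\ve r-\Gamma\langle\one,y+y'\rangle\big),\\
M_3(r,y,y',\tau,d)&:=\gamma^{-1}\big(0,\;y-y'-\tau\one,\;-(y-y'-\tau\one),\;d\big),\\
M_4(r,y,y',d)&:=(-\beta^2d,\,y,\,y').
\end{align*}
Split $s=(s_1,\dots,s_4)$ with $s_j\in\R^{1+n_j}$. Let $B_j\xi_j$ have the component $-\beta\xi_j$ in position $j$, the component $\beta^{-1}M_j^*\xi_j$ in position $j-1$, and zeros elsewhere. The first row of $M_j$ has norm at most $\beta^2$, and $\|M_j\|\le(2N+3)/\gamma$. Hence, on $K_j$,
$$
\|B_j\xi_j\|\le2\beta r_j+\beta^{-1}\big(\beta^2+\|M_j\|\eta\big)r_j\le\zeta r_j.
$$
So this is a $\zeta$-network.

{\bf Step 2: the simulation.} Consider an orbit of $T$ that has entered the phases. A step from $Z_{j-1}$ produces $s=-B_{j-1}\xi_{j-1}$. In particular $s_{j-1}=\beta\xi_{j-1}$ and $s_j=0$. The next step therefore has
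\begin{equation}\label{pass}
(e,b)=B_j^*s=M_j\xi_{j-1}.
\end{equation}
Let $\xi_1=(r_1,y,y')\in K_1$ be computed in some step from $Z_1$, and put
$$
z:=y-y',\qquad\tau:=\ve r_1,\qquad z':=\tau f_W(z/\tau),\qquad d:=\big(\tau-\Gamma\langle\one,y+y'\rangle\big)_+.
$$
In the following phase 2, \eqref{pass} and \eqref{twenty} give $\|b_+\|_1\le6N\Gamma\gamma\eta r_1=\eta r_1/20<\eta r_2$. By Lemma~\ref{clock}(b),
$$
y_2=\gamma\big((Wz+\tau\one)_+,\,(Wz-\tau\one)_+,\,\tau,\,d\big).
$$
Note that $(Wz+\tau\one)_+-(Wz-\tau\one)_+-\tau\one=z'$ and that $\|z'\|_1+d\le(N+1)\tau=\eta r_1/20$. By \eqref{twenty}, Lemma~\ref{clock}(b) thus applies successively in the next phases 3, 4 and 1. It gives $y_3=(z'_+,(-z')_+,d)$, and then $y_4$ and the new $y_1$ both equal $(z'_+,(-z')_+)$. Moreover, \eqref{exact} holds in all four steps, with $e=-\beta^2d$ in phase 4 and $e=0$ in the others.

Number the cycles by $i$. From the second complete cycle on, we have $y_1=(z^i_+,(-z^i)_+)$ and
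\begin{equation}\label{sim}
z^{i+1}=\tau_if_W(z^i/\tau_i),\qquad d_i=(\tau_i-\Gamma\|z^i\|_1)_+,\qquad V_{i+1}=V_i-h\beta^2d_i.
\end{equation}
Here $V_i$ is the value of \eqref{V} in phase 2 of cycle $i$. If $q_i$ is the value of $q$ in the same phase, then $\tau_i=2\ve q_i$ by \eqref{exact}.

{\bf Step 3: nilpotency implies convergence.} Let $f_W$ be nilpotent. By Lemma~\ref{clock}(a), we need only consider orbits that enter the phases. Since $V_i>0$, \eqref{sim} gives $\sum_id_i<\infty$. The linear recursion \eqref{two} then has summable inputs, one eigenvalue equal to $1$ and one in $(-1,1)$. Hence $(p,q)$ converges, and $\tau_i\to\tau$ for some $\tau\ge0$.

Suppose that $\tau>0$. The sequence $z^i$ is bounded, so $z^{i+1}/\tau-f_W(z^i/\tau)\to0$. Since $f_W$ is Lipschitz and nilpotent, this forces $z^i\to0$. But then $d_i\to\tau>0$, a contradiction. Thus $\tau=0$ and $q_i\to0$. On $Z_2$ the norm $\|\lm\|$ is bounded by a fixed multiple of $|c|$, so the orbit tends to zero.

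{\bf Step 4: convergence implies nilpotency.} On the open set $O:=\{z\mid\Gamma\|z\|_1<1\}$ we have $f_W^i=W^i$ for all $i$, and so $f_W^N=0$ there. If every orbit of $f_W$ starting in $[-1,1]^N$ met $O$, then finitely many of the open sets $(f_W^i)^{-1}(O)$ would cover this cube, and $f_W$ would be nilpotent.

Suppose that $f_W$ is not nilpotent. It then has an orbit $\{w^i\}\subset[-1,1]^N$ with $\Gamma\|w^i\|_1\ge1$ for all $i$. Put $\tau:=16\ve h/9$ and start the ALM at
$$
t=1,\qquad c=\tfrac{32}9h,\qquad s_1=0,\quad s_2=0,\quad s_3=0,\qquad s_4=\beta\tau\big(0,w^0_+,(-w^0)_+\big).
$$
This point lies in $Z_1$ and has $e=0$ and $\|b_+\|_1\le N\tau<\eta h/2$. The first step therefore gives $r_1=16h/9$, $z^0=\tau w^0$ and $(p,q)=(\omega,8h/9)$. By Step 2 and induction, $z^i=\tau w^i$, $\tau_i=\tau$ and $d_i=0$ for all $i$, and $(p,q)$ never changes. This orbit of $T$ does not tend to zero, which proves \eqref{goal}.
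\end{proof}

In the negative instances, positive multiples of the last orbit start arbitrarily close to $\olm$. Along them $Ex^{k+1}=\lm^{k+1}-\lm^k$ stays away from zero, so the primal iterates do not even become feasible. The theorem also has a consequence for the instances on which the method does converge.

\begin{Corollary}[no computable iteration bound]
Fix a rational $\theta\in(1,2)$. For each program in $\QP$ with $\rho^*=1/\theta$ on which the ALM converges at $\rho=1$, there is $k$ such that $\|\lm^k\|\le\frac12\|\lm^0\|$ for all $\lm^0$. The least such $k$ is not bounded by any computable function of the encoding length of the program.
\end{Corollary}
\begin{proof}
The multiplier map is continuous and positively homogeneous. If the ALM converges, compactness of the unit sphere gives $k_0$ such that every orbit halves its norm at some step $k\le k_0$. Repeating this, we get $\|\lm^k\|\le C_12^{-k/k_0}\|\lm^0\|$ for some $C_1$, which proves the first claim. Conversely, the existence of a $k$ as in the statement implies convergence. For fixed $k$, the stated property is a first-order sentence over the reals with rational coefficients, and so it is decidable \cite{Tar}. A computable bound would therefore contradict Theorem~\ref{undec}.
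\end{proof}

These results depend on the classical step length in \eqref{upd}. Every program in $\QP$ has $Q+\bar rE^*E$ positive definite for some $\bar r<1$. With the shorter step $\rho-\bar r$ used in \cite{Roc}, the method is the ALM for an equivalent strongly convex program, and it converges for every $\rho\ge1$.

\section{Examples of Nonmonotone Dependence on the Penalty}\label{s6}

Since $\AL$ is nondecreasing in $\rho$, quadratic growth persists when the penalty parameter is increased. So does convergence in the smooth regular case and in Example~\ref{one}. Our last result shows that this fails in general, even arbitrarily close to $2\rho^*$.

\begin{Theorem}[alternation of convergence and divergence]\label{nonmon}
For every rational $\theta\in(1,2)$ and every integer $N\ge2$, there are a program in $\QP$ and penalty parameters
$$
1=\theta\rho^*<\rho_{(1)}<\dots<\rho_{(N)}<2\rho^*
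$$
with the following property. For odd $l$, the ALM converges at $\rho_{(l)}$. For even $l$, it produces $\|\lm^k\|\to\infty$ from starting multipliers arbitrarily close to $\olm$.
\end{Theorem}
\begin{proof}
Take $h$ and $\zeta$ as in the proof of Theorem~\ref{undec}. By appending Example~\ref{one} as we did there, we reduce the task to finding a $\zeta$-network whose program has the stated behavior.

The matrix with entries $i/(1+l(i^2+1))$, $1\le l,i\le N$, is a Cauchy matrix with rescaled columns, and so it is invertible. Hence there is a rational $f\in\R^N$ with $\|f\|\le\zeta$ such that
$$
\chi_l:=\sum_{i=1}^N\frac{if_i}{1+l(i^2+1)}\quad\mbox{satisfies}\quad(-1)^l\chi_l>0\quad\mbox{for }l=1,\dots,N.
$$
Let $R$ be a large integer, $\Delta:=\mathrm{diag}(1,\dots,N)$, $\eta:=\zeta/((N+1)R)$ and $\ve:=\zeta/(20N^2(N+1))$. Take $s\in\R^N\times\R^N$, $n_1=N$, $n_2=n_3=n_4=0$, and
$$
B_1(r,y):=R(\Delta y,-y),\qquad B_2r:=r(0,f),\qquad B_3:=0,\qquad B_4r:=-\ve R^{-2}r(\one,0).
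$$
This is a $\zeta$-network. Fix $l$ and run the ALM with $\rho=\rho_{(l)}:=1+\alpha$, where $\alpha:=l/R^2$. The constants in $O(\cdot)$ below do not depend on $R$ or on the orbit.

Put $\tlm^k:=\lm^k+\alpha Ex^{k+1}$. Comparing optimality conditions, we see that $x^{k+1}$ also minimizes $\AL(\cdot,\tlm^k,1)$ over $\Th$. Thus
\begin{equation}\label{tilde}
\lm^{k+1}=T(\tlm^k),\qquad\rho\tlm^k=\lm^k+\alpha\lm^{k+1}.
\end{equation}
Every value of $\tlm^0$ occurs, namely for $\lm^0=\rho\tlm^0-\alpha T(\tlm^0)$. Since $\Th$ is a cone, optimality gives $\langle(Q+E^*E)x^{k+1},x^{k+1}\rangle=-\langle\tlm^k,Ex^{k+1}\rangle$. So $\|Ex^{k+1}\|\le3\|\tlm^k\|$ by \eqref{Lbd}, and consequently
$$
\|\tlm^k-\lm^k\|\le3\alpha\|\tlm^k\|,\qquad\|\tlm^{k+1}-T(\tlm^k)\|=O(\alpha)\|\tlm^k\|.
$$
For large $R$, Lemma~\ref{clock}(a) therefore applies to $\{\tlm^k\}$. Either this sequence tends to zero, or it eventually cycles through the phases.

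In the second case, consider consecutive phases $4,1,2,3$ preceded by a phase 3. By \eqref{tilde}, the $s$-component of $\tlm^k$ in phase $j$ is $-\rho^{-1}(B_{j-1}\xi_{j-1}+\alpha B_j\xi_j)$. In phase 1 this gives $e=0$ and
$$
\rho b=\ve R^{-1}r_4\Delta\one-l(\Delta^2+I)y_1.
$$
As $y_1\ge0$, we get $\|b_+\|_1\le\ve N^2r_4/R=\eta r_4/20<\eta r_1$. Hence $y_1=b_+$, which means that
$$
R(y_1)_i=\frac{\ve ir_4}{\rho+l(i^2+1)},\qquad i=1,\dots,N.
$$
In the other phases $n_j=0$, so \eqref{exact} applies automatically. We have $e=O(\alpha)r_4$ in phase 4 and $e=0$ in phase 3, while in phase 2
$$
e=\rho^{-1}\big(R\langle f,y_1\rangle-\alpha r_2\|f\|^2\big)=\ve r_4\chi_l+O(\alpha)r_4.
$$
Throughout these four steps, $r_4$, $V$ and $\|\tlm^k\|$ are comparable, with constants that depend only on $h$. By \eqref{V}, the four steps change $V$ by
$$
\big(h\ve\chi_l+O(R^{-2})\big)r_4.
$$
For large $R$, the amplitude $V$ thus decreases geometrically when $l$ is odd and increases geometrically when $l$ is even. In the first case every orbit tends to zero. In the second case every orbit with $\tlm^0\in Z_3$, however small, tends to infinity. Finally, $\rho_{(N)}<2/\theta$ for large $R$.
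\end{proof}

We close with the limits of these results. Theorems~\ref{undec} and~\ref{nonmon} use the partial augmentation of \cite{HS}: the bounds that define $\Th$ are enforced exactly in each subproblem. We do not know whether they remain true when $\Th$ is affine and all inequalities are placed in $g$. We also leave open whether convergence is decidable at the single value $\rho=2\rho^*$, where Example~\ref{one} shows that both outcomes occur.

\end{document}
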